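\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Degree-Sequence Bound for Graphic $s$--$t$ Path TSP\\
and $T$-Tours on $2$-Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the length of a shortest spanning walk with prescribed ends
depends on the vertex degrees when no maximum degree is imposed.  We prove
that every simple $2$-connected graph with $n$ vertices, $m$ edges and $n_2$
vertices of degree~$2$ has, for all $s$ and $t$, a spanning $s$-$t$ walk of
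length at most $(m+n+n_2)/2-1$.  The same bound holds for $T$-tours with any
even terminal set~$T$.  Thus a vertex of degree $d\ge3$ costs $(d+2)/4$ and a
vertex of degree~$2$ costs $3/2$.  None of these prices can be lowered while
the others stay fixed.  For at most two terminals, we meet the bound in
$O(n^3)$ time.

On subcubic graphs the bound equals $(5n+n_2)/4-1$.  Our self-contained proof
therefore recovers the tour bound of Wigal, Yoo, and Yu and removes the
exceptional case from Hwang's path bound.  For $2$-connected graphs of
maximum degree $\Delta\ge4$ we deduce the sharp bound $2n-2-2(n-2)/\Delta$.
We also place the asymptotic integrality gap for $T$-tours on simple cubic
$3$-edge-connected graphs between $6/5$ and $5/4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G$ be a connected unweighted graph with $n$ vertices and $m$ edges, and
let $T$ be a set of an even number of vertices, called \emph{terminals}.  A
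\emph{$T$-tour} is a connected spanning multigraph, made of copies of edges
of $G$, whose odd-degree vertices are exactly the terminals.  We write
$\OPT(G,T)$ for the least number of edges in a $T$-tour.  By Euler's theorem,
$T=\emptyset$ is the graphic TSP, and $T=\{s,t\}$ is the graphic $s$-$t$ path
TSP, which asks for a shortest walk from $s$ to $t$ through all vertices.
Let $n_d(G)$ be the number of vertices of degree~$d$.

\paragraph*{The Subcubic Bound.}
Wigal, Yoo, and Yu (WYY)~\cite{WYY} proved that every simple $2$-connected
subcubic graph satisfies $\OPT(G,\emptyset)\le(5n+n_2(G))/4-1$.
Hwang~\cite{Hwang} obtained the same bound for $T=\{s,t\}$, except that one
edge may be lost when $s,t$ are non-adjacent, both have degree~$3$, and
$n+n_2(G)\equiv2\pmod 4$.  His proof splits the terminals so that joining
them creates no vertex of degree~$4$.  He asks whether the lost edge can be
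recovered, and whether a similar theorem holds for maximum degree~$4$.

The subcubic bound can be read as a price list: a vertex of degree~$2$ costs
$3/2$, and a vertex of degree~$3$ costs $5/4$.  This suggests a broader
question.  \emph{If these two prices are kept, what must a vertex of
degree~$d$ cost for the bound to hold in every $2$-connected graph?}

\paragraph*{Our Result.}
The answer is $(d+2)/4$, and it does not depend on the terminals.

\begin{theorem}[Degree-sequence bound]\label{thm:main}
Let $G$ be a simple $2$-connected graph with $n\ge3$ vertices and $m$ edges,
and let $T\subseteq V(G)$ have even size.  Then
\[
  \OPT(G,T)\;\le\;\frac{m+n+n_2(G)}{2}-1
  \;=\;\frac32\,n_2(G)+\sum_{d\ge3}\frac{d+2}{4}\,n_d(G)-1 .
\]
If some terminal has degree~$2$, the term $-1$ can be replaced by $-2$.
\end{theorem}

The bound is $(5n+n_2)/4-1$ for maximum degree~$3$ and $(5n+n_2+n_4)/4-1$
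for maximum degree~$4$, so both questions of Hwang have a positive answer.
For minimum degree at least~$3$ it is simply $(m+n)/2-1$.  When $|T|\le2$, a
$T$-tour meeting the bound can be found in $O(n^3)$ time
(Corollary~\ref{cor:algo}).  For larger $T$ we prove existence only.

The theorem may be applied to any $2$-connected spanning subgraph.  A minimal
one gives a bound in terms of the maximum degree alone.

\begin{theorem}[Bounded degree]\label{thm:delta}
Let $\Delta\ge4$, and let $G$ be a simple $2$-connected graph on $n\ge3$
vertices with maximum degree at most $\Delta$.  For every $T\subseteq V(G)$
of even size,
\[
  \OPT(G,T)\le 2n-2-\frac{2(n-2)}{\Delta}.
\]
In particular, $\OPT(G,T)\le3n/2-1$ when $\Delta=4$.
\end{theorem}

\paragraph*{Related Work.}
For $\Delta=3$, the expression in Theorem~\ref{thm:delta} is the bound
$(4n-2)/3$ that M\"omke and Svensson~\cite{MS} proved for tours.  That bound
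fails for two terminals, as a long cycle shows.  The closest earlier bound we
know that allows all degrees and all $T$ is due to Seb\H{o} and
Vygen~\cite[Prop.~8]{SV}.  They show that a $2$-edge-connected graph has
$\OPT(G,T)\le\frac32(n-1)+\pi_2-\frac12\varphi$, where $\varphi$ is the least
number of even ears in an ear-decomposition and $\pi_2$ counts the ears of
length~$2$ in a decomposition attaining it.  Other results compare a tour
with the optimum instead of bounding its length outright.  These include the
ratios $46/33$ for maximum degree~$4$~\cite{Newman} and $17/13$ for maximum
degree~$3$~\cite{WY}.

\paragraph*{Proof Idea.}
Deleting an edge from a $2$-connected graph leaves a chain of blocks.  Parity
allows two states for the chain, and we show that their average cost is
within budget.  This scheme comes from WYY: for subcubic graphs and
$T=\emptyset$, our Theorem~\ref{thm:score}(c) corresponds to their
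statement~(T4), and our comparisons of three arcs are modelled on their
Lemma~3.2.  We use none of their results.

Two further ingredients give the general theorem.  First, when a vertex of
degree above~$3$ is shared by two blocks, its price exceeds what the blocks
need, and the excess pays for the weaker estimates available at such a
vertex.  Second, parity leaves just one way for the average to fail.  In that
case, some block would have to connect its two ends in every nearly optimal
solution.  We call such blocks \emph{rigid} and exclude the failure by three
short inductions.

Both bounds are best possible in the following sense.

\begin{theorem}[Tightness]\label{thm:tight}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item Let $k\ge1$ and $d_1,\dots,d_k\ge3$.  There is a simple $2$-connected
graph with degree sequence $d_1,d_1,\dots,d_k,d_k,2,\dots,2$ that attains the
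first bound of Theorem~\ref{thm:main}, both for $T=\emptyset$ and for some
$T=\{s,t\}$.  If every $d_i$ equals $\Delta\ge4$, it also attains the bound
of Theorem~\ref{thm:delta}.
\item For every real $\delta\in[3,6]$ there are simple $2$-connected graphs
of minimum degree~$3$, with $n\to\infty$ and average degree tending to
$\delta$, such that $\OPT(G,\emptyset)\ge(m+n)/2-4$.
\end{enumerate}
\end{theorem}

Taking $d_1=\dots=d_k$ and $k\to\infty$ in (i) shows that no price can be
lowered with the others fixed, even if the additive constant is increased.

\paragraph*{An Integrality-Gap Window.}
For two terminals, Hwang~\cite{Hwang} confines the asymptotic Held--Karp gap
on simple cubic $3$-edge-connected graphs to $[9/8,5/4]$.  Let
$\Gamma^*_{\mathrm{cub}}$ be the corresponding gap when $T$ is arbitrary
(Section~\ref{sec:gap}).  For this quantity the window is narrower.

\begin{theorem}\label{thm:gap}
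$6/5\le\Gamma^*_{\mathrm{cub}}\le5/4$.
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple.  A $2$-connected graph has at least three
vertices and no cut vertex.  Terminal sets always have even size, and $\sd$
denotes symmetric difference.

Let $H$ be a connected graph.  A \emph{$T$-join} is a set $J\subseteq E(H)$
whose odd-degree vertices are those of $T$; one exists for every terminal
set.  Let $c(J)$ be the number of components of $(V(H),J)$, and let
$\nu(J):=|J|-|V(H)|+c(J)$ be the dimension of its cycle space.  Put
$h(H):=\sum_v\max\{\deg_H(v)-3,0\}$ and define the \emph{score}
\[
  \sigma_H(J):=2|J|-4\nu(J)-|E(H)|+h(H),\qquad
  \sigma(H,T):=\max\{\sigma_H(J):J\text{ is a $T$-join}\}.
\]
All scores in $H$ have the parity of $|E(H)|+h(H)$.

The next lemma extends the relation between tours and even covers observed by
Dvo\v{r}\'ak, Kr\'al', and Mohar~\cite{DKM}.

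\begin{lemma}\label{lem:convert}
If $G$ is $2$-connected, then
\[
  \OPT(G,T)=2n-2-\max_J\bigl(|J|-2\nu(J)\bigr)
  =\frac{m+n+n_2(G)}2-2-\frac{\sigma(G,T)}2,
\]
where $J$ ranges over the $T$-joins.  Any $T$-join $J$ yields, in linear
time, a $T$-tour with $(m+n+n_2(G))/2-2-\sigma_G(J)/2$ edges.
\end{lemma}

\begin{proof}
Connect the components of a $T$-join $J$ by $c(J)-1$ doubled edges.  The
result is a $T$-tour with $|J|+2(c(J)-1)=2n-2-|J|+2\nu(J)$ edges.
Conversely, the edges of odd multiplicity in a $T$-tour form a $T$-join $J$,
and at least $c(J)-1$ other edges have positive even multiplicity.  Finally,
all degrees are at least~$2$, so $h(G)=2m-3n+n_2(G)$.  Substituting this in
the score gives the remaining formulas.
\end{proof}

\section{The Degree-Sequence Theorem}\label{sec:main}

By Lemma~\ref{lem:convert}, Theorem~\ref{thm:main} is equivalent to parts (a)
and (b) below.  Part (c) is needed for the induction.

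\begin{theorem}\label{thm:score}
Let $H$ be $2$-connected and let $T$ be a terminal set.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item $\sigma(H,T)\ge-2$.
\item If $T$ contains a vertex of degree~$2$, then $\sigma(H,T)\ge0$.
\item If $u\ne v$ have degree~$2$, then
$\sigma(H,T)+\sigma(H,T\sd\{u,v\})\ge0$.
\end{enumerate}
\end{theorem}

Call a graph \emph{settled} if Theorem~\ref{thm:score} holds for each of its
$2$-connected subgraphs and every terminal set.  A single edge is settled.

\subsection{Links and Rings}\label{sec:rings}

A \emph{link} $L=(B,p,q)$ consists of a graph $B$, either a single edge or
$2$-connected, and two distinct vertices $p,q$ of $B$, its \emph{ports}.  A
port is \emph{high} if its degree in $B$ is at least~$3$.  The \emph{value}
of $J\subseteq E(B)$ is $\sigma_B(J)$ plus the number of high ports.  Let
$a(L,R)$ be the largest value of an $R$-join of $B$.  An edge link has value
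$1$ when its edge is used and $-1$ otherwise.  To \emph{switch} a link is to
replace $R$ by $R\sd\{p,q\}$.

\begin{lemma}[Link inequality]\label{lem:link}
If $B$ is settled, then $a(L,R)+a(L,R\sd\{p,q\})\ge0$ for every link
$L=(B,p,q)$ and every terminal set~$R$.
\end{lemma}

\begin{proof}
For an edge the sum is $0$.  Let $B$ be $2$-connected.  With no high port,
use Theorem~\ref{thm:score}(c).  With two high ports, both terms are
nonnegative by (a).  With one high port, the other port has degree~$2$ and
lies in one of the two sets.  Then (b) and (a) show that the sum is at least
$(0+1)+(-2+1)=0$.
\end{proof}

We call $L$ \emph{balanced} for $R$ if equality holds.  We will often use the
following immediate consequence of the definition of value.
\begin{itemize}[leftmargin=2.5em]
\item[(Z)] If $L=(B,p,q)$, $\sigma(B,R_1)\ge0$, $\sigma(B,R_2)\ge0$ and
$a(L,R_1)+a(L,R_2)\le0$, then $L$ has no high port and
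$\sigma(B,R_1)=\sigma(B,R_2)=0$.
\end{itemize}

A \emph{ring} in a $2$-connected graph $H$ is a cyclic sequence of $k\ge2$
links $L_i=(B_i,x_{i-1},x_i)$, $i\in\mathbb Z_k$, with the following
properties.  The sets $E(B_i)$ partition $E(H)$.  The \emph{junctions} $x_i$
are distinct, and $x_i$ lies only in $B_i$ and $B_{i+1}$.  Every other vertex
lies in exactly one link and is \emph{interior} to it.  An \emph{arc} is a
sequence of consecutive links.  Both links at a junction of degree~$2$ are
edges.

For an edge $e$ of $H$, the blocks of $H-e$ form a chain from one end of $e$
to the other.  Together with $e$ they form the \emph{ring at $e$}.  If $u$
has degree~$2$, both edges at $u$ give the same ring, the \emph{ring at $u$}.
Its links are these two edges and the blocks of $H-u$.

Fix a ring and a $T$-join $J$.  Let $J_i:=J\cap E(B_i)$, and let $T_i$ be the
set of odd-degree vertices of $J_i$.  The sequence $(T_i)$ is a \emph{phase}
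for $T$.  Each $T_i$ has even size and agrees with $T$ on interior vertices,
and $x_i\in T$ if and only if $x_i$ lies in exactly one of $T_i,T_{i+1}$.
These conditions determine the sequence once we know whether $x_0\in T_1$,
and switching all links preserves them.  Hence there are exactly two phases.
In either phase, any choice of $T_i$-joins forms a $T$-join.  The
\emph{total} of a phase is $\sum_i a(L_i,T_i)$.  If all links are settled,
the two totals satisfy
\begin{equation}\label{eq:sum}
  A+A'\ge0,\qquad\text{with equality exactly when all links are balanced.}
\end{equation}

A phase for $T$ can be \emph{shifted} from a junction $x$ to a vertex
$y\ne x$, in either direction around the ring.  Switch every link passed
completely on the way.  If $y$ is interior to a link entered through the port
$p$, also replace the set $R$ of that link by $R\sd\{p,y\}$.  The result is a
phase for $T\sd\{x,y\}$.

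We say that $J$ \emph{closes} the ring if every $J_i$ connects the ports of
$L_i$.  Let $g$ be the number of junctions at which neither link is an edge.

\begin{lemma}[Ring formula]\label{lem:ring}
The score $\sigma_H(J)$ equals $g$ plus the sum of the values of the $J_i$,
minus $4$ if $J$ closes the ring.
\end{lemma}

\begin{proof}
A cycle not contained in a link traverses every link from port to port.  The
sum of two such cycles is a sum of cycles within links.  Hence
$\nu(J)-\sum_i\nu(J_i)$ is $1$ if $J$ closes the ring and $0$ otherwise.  A
junction with degrees $d\le d'$ in its two links contributes to
$h(H)-\sum_ih(B_i)$ as follows:
\[
\begin{array}{c|cccccc}
(d,d')&(1,1)&(1,2)&(1,\ge3)&(2,2)&(2,\ge3)&(\ge3,\ge3)\\\hline
\text{contribution}&0&0&1&1&2&3
\end{array}
\]
This is the number of high ports at the junction, plus $1$ if $d\ge2$.
Interior vertices contribute nothing, and edge counts add over the links.
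\end{proof}

If some junction of degree~$2$ is a terminal, every $T$-join omits one of its
edges and so cannot close the ring.  In that case
\begin{equation}\label{eq:open}
  \sigma(H,T)=g+\max\{A,A'\}.
\end{equation}

\subsection{Rigid Links}\label{sec:rigid}

An $R$-join $J$ of $B$ is \emph{near-optimal} if
$\sigma_B(J)\ge\sigma(B,R)-2$.  By parity, all other $R$-joins have score at
most $\sigma(B,R)-4$.  A vertex is \emph{pinned} in $(B,R)$ if every
near-optimal join contains an edge at it.  For $x\ne y$, the pair $(B,R)$ is
\emph{$xy$-rigid} if every near-optimal join connects $x$ to $y$; both
vertices are then pinned.  A link $(B,p,q)$ is \emph{rigid} for $R$ if
$(B,R)$ is $pq$-rigid.  In particular, an edge is rigid exactly when it is
used.

\begin{lemma}[The ring at a vertex of degree $2$]\label{lem:deg2}
Let $u$ have degree~$2$ in the $2$-connected graph $H$, and suppose that all
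links of the ring at $u$ are settled.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item If $u\in T$, then $\sigma(H,T)\ge0$.  If equality holds, both totals
are $0$ and all links are balanced.  Moreover, in either phase, a
near-optimal join of one link and optimal joins of the others then form a
near-optimal join of $H$.
\item If $u\notin T$, one phase (\emph{on}, with total $A$) uses both edges
at $u$, and the other (\emph{off}, with total $A'$) uses neither.  The off
phase has a join of score $g+A'$.  Also $\sigma(H,T)\ge g+A-4$, and
$\sigma(H,T)\ge g+A-2$ if some link is not rigid in the on phase.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:sum}, \eqref{eq:open} and
Lemma~\ref{lem:ring}.  For (ii), apply Lemma~\ref{lem:ring} to optimal joins
of the links; the off phase cannot close the ring.  If some link is not rigid
in the on phase, use there a near-optimal join that does not connect its
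ports.  This loses at most $2$ and leaves the ring unclosed.
\end{proof}

\begin{lemma}[Pinned vertices]\label{lem:pinned}
Let $B$ be $2$-connected and settled, and let $p\notin R$ be a vertex of
degree~$2$ that is pinned in $(B,R)$.  Then $\sigma(B,R)\ge0$.  If
$\sigma(B,R)=0$, then:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item in the ring at $p$, the on phase has total $4$, and in this phase every
link is balanced and rigid;
\item $R$ contains no vertex of degree~$2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma:=\sigma(B,R)$ and take the ring at $p$.  Joins in the off phase
miss $p$, so they are not near-optimal.  Lemma~\ref{lem:deg2}(ii) gives
\[
  g+A'\le\sigma-4,\qquad g+A-4\le\sigma .
\]
Adding and using \eqref{eq:sum}, we get $2\sigma\ge2g+A+A'\ge0$.  If
$\sigma=0$, then $g=0$, all links are balanced, and $A=4$.  A link that is
not rigid in the on phase would give $\sigma\ge2$.  This proves (i).

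We prove (ii) by induction on $|E(B)|$.  Suppose that $\sigma=0$ and that
$r\in R$ has degree~$2$.  Apply Lemma~\ref{lem:deg2}(i) to the ring at $r$.
If $p$ is a junction, one phase omits both edges at $p$.  That phase contains
an optimal join, contradicting that $p$ is pinned.

So $p$ is interior to a link $(D,p_1,p_2)$, which receives sets $R_1$ and
$R_2=R_1\sd\{p_1,p_2\}$ in the two phases.  By Lemma~\ref{lem:deg2}(i), $p$
is pinned in both $(D,R_1)$ and $(D,R_2)$.  The first paragraph gives
$\sigma(D,R_i)\ge0$ for $i=1,2$.  The link is balanced, so by (Z) both scores
are $0$ and $p_1$ has degree~$2$ in $D$.  One of $R_1,R_2$ contains $p_1$,
contrary to the induction hypothesis.
\end{proof}

\begin{corollary}\label{cor:nonneg}
If a settled link $L$ is rigid for $R$, then $a(L,R)\ge0$, and $a(L,R)=1$ if
$L$ is an edge.
\end{corollary}

\begin{proof}
A rigid edge is used.  If both ports are high, apply
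Theorem~\ref{thm:score}(a).  Otherwise some port has degree~$2$ and is
pinned.  Apply Theorem~\ref{thm:score}(b) if it lies in $R$, and
Lemma~\ref{lem:pinned} if it does not.
\end{proof}

\begin{lemma}[Rigidity at a terminal]\label{lem:arcs}
Let $B$ be $2$-connected and settled, and let $r\in R$ and $x\ne r$ have
degree~$2$.  Suppose that $\sigma(B,R)=0$ and that $(B,R)$ is $rx$-rigid.
Then $x\in R$, and $x$ is a junction of the ring at $r$.  Moreover, the links
have weights $w(L)\ge0$, equal to $1$ on edges, such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item the two arcs from $r$ to $x$ have the same weight;
\item in the phase that uses the first edge of one arc, the links of that arc
have value $w(L)$, and the links of the other arc have value $-w(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vertex $x$ is pinned, so $x\in R$ by Lemma~\ref{lem:pinned}(ii).  Apply
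Lemma~\ref{lem:deg2}(i) to the ring at $r$.  Each phase uses exactly one edge
at $r$, which fixes the direction of any $r$-$x$ path in a join of that
phase.

Suppose first that $x$ is a junction.  In the phase that uses the first edge
of an arc, every near-optimal join connects $r$ to $x$ along that arc.  Hence
all links of the arc are rigid in this phase, and we let $w(L)$ be their
values.  The assertions follow from Corollary~\ref{cor:nonneg}, because all
links are balanced and both totals are~$0$.

We exclude the other case by induction on $|E(B)|$.  Suppose that $x$ is
interior to a link $(D,p_1,p_2)$.  Let $R_i$ be its set in the phase that
leaves $r$ towards $p_i$.  Then $(D,R_i)$ is $xp_i$-rigid for $i=1,2$.  Both
sets contain $x$, so $\sigma(D,R_i)\ge0$ by Theorem~\ref{thm:score}(b).  By
(Z), both scores are $0$ and $p_1,p_2$ have degree~$2$ in $D$.  By induction,
$p_1$ and $p_2$ are junctions of the ring of $D$ at $x$.

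Give this ring the weights obtained for $R_1$.  One of its arcs from $x$ to
$p_1$ passes through $p_2$.  Let $\lambda$ and $\rho$ be the weights of its
parts from $x$ to $p_2$ and from $p_2$ to $p_1$.  The second part contains an
edge link, so $\rho\ge1$.  The other arc has weight $\lambda+\rho$.  Take the
phase that uses the other arc, and switch the links of the second part.  This
gives a phase for $R_2=R_1\sd\{p_1,p_2\}$ with total
$(\lambda+\rho)-\lambda+\rho=2\rho>0$.  By \eqref{eq:open}, this contradicts
$\sigma(D,R_2)=0$.
\end{proof}

The next lemma is the only fact about rigidity, besides
Corollary~\ref{cor:nonneg}, that the main induction needs.

\begin{lemma}[Four zero scores]\label{lem:four}
Let $B$ be $2$-connected and settled, and let $p,q,z$ be distinct vertices of
degree~$2$.  If $\sigma(B,\cdot)$ vanishes at each of
\[
  R,\qquad R\sd\{p,q\},\qquad R\sd\{p,z\},\qquad R\sd\{q,z\},
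\]
then $(B,R)$ is not $pq$-rigid.
\end{lemma}

\begin{proof}
Take a counterexample with the fewest edges.

\smallskip
\noindent\emph{Case 1: $p$ or $q$ lies in $R$.}
By symmetry, assume $p\in R$.  By Lemma~\ref{lem:arcs}, $q\in R$, and $q$
divides the ring at $p$ into arcs $X,Y$ of the same weight $\beta\ge1$.  Say
$z$ lies on $X$.  Let $\lambda$ be the weight of the links of $X$ lying
entirely between $p$ and $z$, and $\rho$ the weight of those lying entirely
between $z$ and $q$.

Start from the phase that uses $Y$.  Shifting along $X$ from $q$ to $z$, or
from $p$ to $z$, gives phases for $R\sd\{q,z\}$ and $R\sd\{p,z\}$ with totals
\[
  \beta-\lambda+\rho+a_1\qquad\text{and}\qquad\beta+\lambda-\rho+a_2 .
\]
Here $a_1=a_2=0$ if $z$ is a junction.  Otherwise $a_1,a_2$ are the values of
the link containing $z$ for two sets that differ by its ports, so
$a_1+a_2\ge0$ by Lemma~\ref{lem:link}.  The junction $p$ lies in
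$R\sd\{q,z\}$, and the junction $q$ lies in $R\sd\{p,z\}$.  By
\eqref{eq:open}, the two scores add up to at least $2\beta>0$, a
contradiction.

\smallskip
\noindent\emph{Case 2: $p,q\notin R$.}
The vertex $p$ is pinned, so Lemma~\ref{lem:pinned} applies.  In particular,
$z\notin R$.  In the ring at $p$, let $w(L)$ be the value of $L$ in the on
phase.  By Corollary~\ref{cor:nonneg}, these weights are nonnegative and
equal $1$ on edges.  Their sum is $4$, and switching a link changes its value
to $-w(L)$.

Let $y\in\{q,z\}$, and let $\lambda,\rho$ be the weights of the links lying
entirely between $p$ and $y$ in the two directions.  Shifting the on phase
from $p$ to $y$ in these directions gives the two phases for $R\sd\{p,y\}$.
By \eqref{eq:open}, neither has a positive total.

If $y$ is a junction, the totals are $\pm(\lambda-\rho)$, so
$\lambda=\rho=2$.  This cannot hold for both $q$ and $z$, because the arc
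between them that avoids $p$ contains an edge link and has positive weight.
We may therefore choose $y$ interior to a link $L=(D,p_1,p_2)$.  Let $S$ be
its set in the on phase.  Adding the two totals gives
\[
  a(L,S\sd\{p_1,y\})+a(L,S\sd\{p_2,y\})\le0 .
\]
Both sets contain $y$.  By Theorem~\ref{thm:score}(b) and (Z), $p_1$ and
$p_2$ have degree~$2$ in $D$, and both sets have score $0$.  Now apply
Theorem~\ref{thm:score}(c) to $D$ and the pair $p_1,y$:
\[
  -w(L)=\sigma(D,S\sd\{p_1,p_2\})\ge-\sigma(D,S\sd\{p_2,y\})=0 .
\]
Hence $w(L)=0$, and $S$ and $S\sd\{p_1,p_2\}$ also have score $0$.  Since $L$
is rigid for $S$, the graph $D$ with the vertices $p_1,p_2,y$ is a smaller
counterexample.
\end{proof}

\subsection{Proof of the Main Bound}\label{sec:mainproof}

\begin{proof}[Proof of Theorems~\ref{thm:score} and~\ref{thm:main}]
We use induction on $|E(H)|$.  Every link of a ring in $H$ has fewer edges
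than $H$ and is therefore settled.

\smallskip
\noindent\emph{Part (a).}
Take the ring at any edge $e$.  Let $A$ be the total of the phase that uses
$e$, and $A'$ the total of the other phase, which cannot close the ring.
Lemma~\ref{lem:ring} and \eqref{eq:sum} give
$\sigma(H,T)\ge\max\{A-4,A'\}\ge-2$.

\smallskip
\noindent\emph{Part (b).}
This is Lemma~\ref{lem:deg2}(i).

\smallskip
\noindent\emph{Part (c).}
Put $T':=T\sd\{u,v\}$.  If both $T$ and $T'$ contain a vertex of degree~$2$,
we are done by (b).  By symmetry, assume that $T$ contains none, so
$u,v\in T'$.  Then $\sigma(H,T)\ge-2$ and $\sigma(H,T')\ge0$, and the two
numbers have the same parity.  Their sum can be negative only if
\[
  \sigma(H,T)=-2\qquad\text{and}\qquad\sigma(H,T')=0 .
\]
Suppose this happens, and consider the phases for $T$ in the ring at $u$.
Lemma~\ref{lem:deg2}(ii) gives $g+A'\le-2$ and $g+A-4\le-2$.  By
\eqref{eq:sum}, $g=0$, $A=2$, and all links are balanced.  All links are
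rigid in the on phase, since otherwise $\sigma(H,T)\ge0$.

The two edges at $u$ already contribute $2$ to $A$.  By
Corollary~\ref{cor:nonneg}, every other link has value $0$ and is not an
edge.  Since $g=0$, there is exactly one other link, $L=(B,p,q)$.  Let $R$ be
its set in the on phase.  Then $L$ is rigid for $R$, and
$a(L,R)=a(L,R\sd\{p,q\})=0$.

The ports have degree at least $3$ in $H$, so $v$ is interior to $L$, and
$v\notin R$.  In each phase for $T'$, the edges at $u$ contribute $1-1=0$.
The two totals are thus $a(L,R\sd\{p,v\})$ and $a(L,R\sd\{q,v\})$, and by
\eqref{eq:open} neither is positive.  Both sets contain $v$.  By (b) for $B$
and (Z), $p$ and $q$ have degree~$2$ in $B$, and both sets have score~$0$.
So $\sigma(B,\cdot)$ vanishes at $R$, $R\sd\{p,q\}$, $R\sd\{p,v\}$ and
$R\sd\{q,v\}$, while $(B,R)$ is $pq$-rigid.  This contradicts
Lemma~\ref{lem:four}.

\smallskip
Theorem~\ref{thm:main} now follows from (a), (b) and Lemma~\ref{lem:convert}.
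\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Deleting edges cannot decrease $\OPT(G,T)$, so assume that $G$ is minimally
$2$-connected.  Let $X$ be the set of vertices of degree at least~$3$.
Plummer~\cite{Plummer} proved that, unless such a graph is a cycle, $X$
induces a forest with at least two components.  In that case
\[
  \sum_{v\in X}\deg(v)\le2(|X|-2)+2n_2(G)=2n-4,
\]
and for a cycle the sum is $0\le2n-4$.  Since $d-4\le(1-4/\Delta)d$ for
$d\le\Delta$, and $1-4/\Delta\ge0$, Theorem~\ref{thm:main} gives
\[
  \OPT(G,T)\le\frac{3n}2-1+\sum_{v\in X}\frac{\deg(v)-4}4
  \le\frac{3n}2-1+\Bigl(\frac12-\frac2\Delta\Bigr)(n-2)
  =2n-2-\frac{2(n-2)}\Delta.\qedhere
\]
\end{proof}

\subsection{Algorithmic Form}\label{sec:algo}

With at most two terminals, explicit weights can replace the optimal values.
Define an integer $\omega(L)\ge0$ for each link $L=(B,p,q)$ by the following
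recursion.  The weight of an arc is the sum over its links.
\begin{enumerate}[label=\textup{(W\arabic*)},leftmargin=3em]
\item If $L$ is an edge or has exactly one high port, then $\omega(L):=1$.
If it has two high ports, then $\omega(L):=0$.
\item If both ports have degree~$2$ and $q$ is a junction of the ring at $p$,
then $\omega(L):=|\omega(X)-\omega(Y)|$, where $X,Y$ are the two arcs from
$p$ to $q$.
\item Otherwise, $\omega(L)$ is the element of $\{1,2\}$ with the parity of
$|E(B)|+h(B)$.
\end{enumerate}

\begin{corollary}[Algorithmic form]\label{cor:algo}
If $G$ is simple and $2$-connected and $|T|\le2$, then a $T$-tour satisfying
the bounds of Theorem~\ref{thm:main} can be found in $O(n^3)$ time.
\end{corollary}

\begin{proof}
If $m\ge3n$, a spanning tree with suitable edges doubled is short enough.  So
assume $m<3n$.  We solve two tasks recursively.
\begin{enumerate}[label=\textup{(\Roman*)},leftmargin=2.5em]
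\item Given a $2$-connected $H$ and $|T|\le2$, find a $T$-join of score at
least $-2$, and at least $0$ if a terminal has degree~$2$.
\item Given a link $L=(B,p,q)$, find, as requested, a $\{p,q\}$-join of value
at least $\omega(L)$ or an $\emptyset$-join of value at least $-\omega(L)$.
\end{enumerate}
Task (I) for $G$ suffices, by Lemma~\ref{lem:convert}.

For (I), take the ring at an edge incident with a terminal, choosing a
terminal of degree~$2$ if possible.  If $T=\emptyset$, take any edge.  A link
with no interior terminal receives $\emptyset$ or its port set, and (II)
guarantees values with sum~$0$.  A link $(D,p_1,p_2)$ with an interior
terminal $t$ receives $\{p_1,t\}$ or $\{p_2,t\}$.  Task (I) guarantees it
score $0$ for $\{p_i,t\}$ if $p_i$ has degree~$2$, and score $-2$ otherwise.
After adding the high ports, its two guaranteed values also have sum $0$.
Choose a phase as in the proofs of parts (a) and (b), using the guaranteed
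totals, and recurse once on each link.

For (II), an edge is trivial, and a link with a high port is handled by~(I).

In case (W2), let the heavier arc receive its port sets and the lighter arc
receive empty sets.  This gives the required $\{p,q\}$-join.  If both arcs
receive their port sets, we get an $\emptyset$-join of value at least
$\omega(X)+\omega(Y)-4$.  Since $B$ is simple, one arc has two edge links and
hence weight at least~$2$.  So this value is at least $-\omega(L)$.

In case (W3), task (I) and parity give the $\emptyset$-join.  By parity, it
remains to find a $\{p,q\}$-join of value at least~$1$.  In the ring at $p$,
the vertex $q$ is interior to a link $(D,p_1,p_2)$.  Let $\lambda,\rho$ be
the weights of the arcs from $p$ to $p_1$ and to $p_2$ that avoid this link.
The two phases guarantee $\lambda-\rho$ and $\rho-\lambda$ outside $D$.  In
$D$, task (I) guarantees score $0$ for both $\{p_1,q\}$ and $\{p_2,q\}$.  This
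suffices if $\lambda\ne\rho$ or if $p_1$ or $p_2$ is high.

Otherwise, we claim that $\omega(D,q,p_i)\ge1$ for some $i$; then we use (II)
for that link.  If both weights were $0$, both links would fall under (W2).
Then $q,p_1,p_2$ would cut the ring of $D$ at $q$ into three arcs, with
weights $\alpha,\beta,\gamma$ satisfying $\alpha=\beta+\gamma$ and
$\gamma=\alpha+\beta$.  This is impossible, because the middle arc contains
an edge link and so $\beta\ge1$.

Rings are found in linear time by block decomposition.  On a graph with $m'$
edges, the weights needed for one task therefore take $O(m'^2)$ time.  The
recursion has depth $O(m)$, and tasks at the same depth have edge-disjoint
inputs.  The total time is $O(m^3)=O(n^3)$.
\end{proof}

\subsection{Tightness of the Prices}\label{sec:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
In any $T$-tour, a non-terminal has degree at least~$2$.  Also, contracting a
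set of non-terminals and deleting loops turns a $T$-tour into a $T$-tour of
the contracted graph.

For (i), start with $K_{2,d_1}$.  Let $s,t$ be its two vertices of degree
$d_1$, and let $T$ be $\emptyset$ or $\{s,t\}$.  The vertices of degree~$2$
are independent non-terminals, so $\OPT\ge2d_1$, which equals the bound.

For each further $d=d_i$, replace a vertex of degree~$2$ by a copy of
$K_{2,d-1}$, attaching its two edges to the two vertices on the side of
size~$2$.  (For $d=3$ this operation appears in~\cite{DKM}.)  The graph stays
simple and $2$-connected, and the bound grows by
$2\cdot\frac{d+2}4+\frac32(d-2)=2d-2$.  Every $T$-tour has at least $2(d-1)$
edges inside the copy, and contracting the copy gives a $T$-tour of the
previous graph.  So equality is preserved.  If every $d_i$ equals $\Delta$,
then $n=k\Delta+2$ and $\OPT=2\Delta+(k-1)(2\Delta-2)=2n-2-2k$, which is the
bound of Theorem~\ref{thm:delta}.

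For (ii), we use the simple $2$-connected cubic graphs $G_0$ of
Dvo\v{r}\'ak, Kr\'al', and Mohar~\cite[Prop.~31]{DKM}, which have arbitrarily
large order $N$ and satisfy $\OPT(G_0,\emptyset)\ge5N/4-2$.  Delete an edge
$ab$, add a copy of $K_{3,k}$ with $k\ge3$, and join $a$ and $b$ to two
different vertices on its side of size~$3$.  The resulting graph $G$ is
$2$-connected with minimum degree~$3$, and it has $n=N+k+3$ and
$m=3N/2+3k+1$.  Every tour has at least $2k$ edges inside the copy, and
contracting the copy into $a$ gives a tour of $G_0$.  Hence
\[
  \OPT(G,\emptyset)\ge\frac{5N}4-2+2k=\frac{m+n}2-4 .
\]
A suitable choice of $k=k(N)$ makes $2m/n$ tend to any given
$\delta\in[3,6]$.
\end{proof}

\section{The $T$-Tour Gap on Cubic $3$-Edge-Connected Graphs}\label{sec:gap}

Following Seb\H{o} and Vygen~\cite{SV}, let $\LP(G,T)$ be the minimum of
$x(E(G))$ over all $x\in\mathbb R^{E(G)}_{\ge0}$ satisfying two families of
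constraints.  First, $x(\delta(W))\ge2$ whenever
$\emptyset\ne W\subsetneq V(G)$ and $|W\cap T|$ is even.  Second, for every
partition of $V(G)$ into $j$ parts, the edges between different parts have
$x$-value at least $j-1$.  Define
\[
  \Gamma^*_{\mathrm{cub}}:=\limsup_{n\to\infty,\ n\text{ even}}\ \max_{G,T}\
  \frac{\OPT(G,T)}{\LP(G,T)},
\]
where $G$ ranges over simple cubic $3$-edge-connected graphs on $n$ vertices
and $T$ over all terminal sets.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For such graphs, $n-1\le\LP(G,T)\le n$.  The lower bound is the constraint
for the partition into singletons.  The upper bound holds because the
constant vector $2/3$ is feasible.  Theorem~\ref{thm:main} gives
$\OPT(G,T)\le5n/4-1$, so $\Gamma^*_{\mathrm{cub}}\le5/4$.

For the lower bound, take a simple cubic $3$-edge-connected graph on $N$
vertices.  Replace every vertex by a copy of $K_{2,3}$, with sides $\{a,b\}$
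and $\{x_1,x_2,x_3\}$, and attach the three old edges to $x_1,x_2,x_3$.  Each
replacement is the standard $3$-edge-cut connection with $K_{3,3}$ and
preserves $3$-edge-connectivity.  The resulting cubic graph $G$ has $n=5N$.
Let $T$ consist of $a,x_1,x_2,x_3$ from every copy.

Let $J$ be a $T$-join, and let $J_K$ be its part inside a copy $K$.  The copy
has four terminals, so $J$ contains zero or two of the edges leaving it.
Hence $J$ has at most $N$ edges between copies.  The path $ax_ib$ contributes
exactly one edge to $J_K$ if the old edge at $x_i$ is unused, and zero or two
edges otherwise.  So either $|J_K|\le3$, or $|J_K|=5$ and $J_K$ contains a
$4$-cycle.  In both cases $|J_K|-2\nu(J_K)\le3$.  Since
$\nu(J)\ge\sum_K\nu(J_K)$, we get $|J|-2\nu(J)\le4N$.
Lemma~\ref{lem:convert} now gives $\OPT(G,T)\ge6N-2=6n/5-2$.
\end{proof}

\section{Consequences and Open Problems}\label{sec:discussion}

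The subcubic $5/4$ bound is one case of an inequality that holds for all
simple $2$-connected graphs and all terminal sets.  It gives
$\OPT(G,\{s,t\})\le\lfloor(5n+n_2(G))/4\rfloor-1$ for every terminal pair of
a simple $2$-connected subcubic graph, and it determines the exact worst case
for maximum degree $\Delta\ge4$ whenever $n\equiv2\pmod\Delta$ and
$n\ge\Delta+2$.

Three questions remain.  We do not know whether the bound can be met in
polynomial time for arbitrary $T$, since our proof refers to optimal joins of
subgraphs.  We also do not know whether $\Gamma^*_{\mathrm{cub}}=6/5$.
Finally, the bound is not tight for every degree sequence, and our extremal
graphs contain many vertices of degree~$2$ or~$3$.  Raising the prices of
these vertices may allow lower prices for the others, and it would be
interesting to describe all minimal price lists.

\end{document}
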